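\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\title{Sparse Recovery Without Interpolation:\\
A Short Proof for Separable Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many measurement devices record a superposition of a few waveforms, each determined by an unknown parameter. Bernstein, Liu, Papadaniil and Fernandez-Granda proved that total-variation minimization recovers these parameters exactly when the correlation between waveforms decays and the parameters are far enough apart. Their proof builds a dual certificate for every sign pattern by solving an interpolation system and estimating its solution. We give a shorter proof, with the same hypotheses and the same separation constant, in which no linear system is solved. It rests on one explicit seminorm on the data space, and uses only the triangle inequality, Taylor's formula and convexity.
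\end{abstract}

\section{Introduction}

\subsection{Separable Nonlinear Inverse Problems}
Locating a few sources from their combined effect on an array of sensors is a task shared by microscopy, seismology and neuroimaging. In a \emph{separable nonlinear} (SNL) model, a unit source with parameter $\theta\in\R$ produces a known feature vector $\varphi(\theta)\in\R^n$, and one observes
\begin{equation}
y=\sum_{i=1}^k c_i\,\varphi(\theta_i).
\end{equation}
The unknowns are the amplitudes $c\in\R^k$ and the support $\Theta=\{\theta_1<\dots<\theta_k\}$. For instance, $\varphi(\theta)$ may consist of samples of a blurring kernel centered at $\theta$, or of temperatures generated by a heat source at $\theta$. As in~\cite{BLPF}, the features are normalized so that $\|\varphi(\theta)\|_2=1$, and $\varphi$ is smooth. We only use two continuous derivatives.

\subsection{Recovery by Convex Programming}
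The unknowns are encoded by the measure $\mu:=\sum_i c_i\delta_{\theta_i}$, whose total-variation (TV) norm is $\|c\|_1$. We estimate $\mu$ by solving
\begin{equation}\label{pr:TV}
\underset{\nu}{\operatorname{minimize}}\quad\TV{\nu}
\qquad\text{subject to}\quad\int\varphi(\theta)\,\nu(\mathrm d\theta)=y
\end{equation}
over finite signed Borel measures on $\R$. The main theorem of Bernstein, Liu, Papadaniil and Fernandez-Granda~\cite[Theorem~2.6]{BLPF} gives an explicit separation condition on $\Theta$ under which $\mu$ is the only minimizer. Our goal is a simpler proof of that theorem.

\subsection{Beyond Interpolation: Coherence After Linearization}
For a finite dictionary, exact recovery follows from a short coherence argument, provided that every feature outside the support is weakly correlated with the features in it. This fails for SNL problems, since $\varphi(\theta)\to\varphi(\theta_i)$ as $\theta\to\theta_i$. The usual remedy is to construct a dual certificate by interpolation.

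We show that the coherence argument can be kept. The features that cause trouble are close to the plane spanned by $\varphi(\theta_i)$ and $\varphi'(\theta_i)$. Indeed, for small $t$,
\[
\varphi(\theta_i+t)=(1-\kappa)\,\varphi(\theta_i)+t\,\varphi'(\theta_i)+w,
\qquad w\perp\varphi(\theta_i),
\]
where $\kappa>0$ is of order $t^2$ and $w=O(t^2)$. We measure features in a seminorm that charges $1-\kappa$ for the first term and nothing for the second. It then suffices to show that $w$ costs less than $\kappa$, and this is again a coherence estimate.

\subsection{Organization}
Section~\ref{sec:main} states the hypotheses and the recovery theorems, and compares our argument with earlier ones. Section~\ref{sec:proof} gives the proof. Two elementary computations, a quadratic inequality and a geometric sum, are carried out in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Correlation Decay}
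For each $\theta_i\in\Theta$ we write
\begin{equation}
u_i:=\varphi(\theta_i),\qquad v_i:=\varphi'(\theta_i),\qquad
f_i(\theta):=\ip{u_i}{\varphi(\theta)},\qquad
g_i(\theta):=\frac{\ip{v_i}{\varphi(\theta)}}{\|v_i\|_2^2}.
\end{equation}
Differentiating $\|\varphi\|_2^2=1$ gives $\ip{u_i}{v_i}=0$ and $\|v_i\|_2^2=-f_i''(\theta_i)$, so the first condition below ensures that $v_i\ne0$. In the notation of~\cite{BLPF}, $f_i^{(r)}=\rho_{\theta_i}^{(0,r)}$ and $g_i^{(r)}=\rho_{\theta_i}^{(1,r)}/\|v_i\|_2^2$.

The following three conditions are those of~\cite{BLPF}. The widths $N_i,D_i\ge0$ and $\sigma_i>0$ may depend on $i$. The positive constants $\gamma_0,\dots,\gamma_3$ and $C_{q,r}$ do not.

\begin{condition}[Near Condition]\label{c:near}
In the near region $|\theta-\theta_i|\le N_i$, we have $f_i''(\theta)\le-\gamma_0$ and $|g_i''(\theta)|\le\gamma_1$.
\end{condition}

\begin{condition}[Intermediate Condition]\label{c:inter}
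For $|\theta-\theta_i|>N_i$, we have $|f_i(\theta)|\le\gamma_2<1$ and $|g_i(\theta)|\le\gamma_3$.
\end{condition}

\begin{condition}[Decay Condition]\label{c:decay}
Let $E_i(\theta):=e^{-(|\theta-\theta_i|-D_i)/\sigma_i}$. For $|\theta-\theta_i|>D_i$, that is, wherever $E_i(\theta)<1$,
\[
|f_i^{(r)}(\theta)|\le C_{0,r}E_i(\theta)\quad\text{and}\quad
|g_i^{(r)}(\theta)|\le C_{1,r}E_i(\theta),\qquad r=0,1,2.
\]
\end{condition}

As in~\cite{BLPF}, we assume throughout that the decay constants satisfy
\begin{equation}\label{eq:alg}
C_{0,1}C_{1,0}=C_{1,1}C_{0,0}\qquad\text{and}\qquad C_{0,1}C_{1,2}=C_{1,1}C_{0,2}.
\end{equation}
The separation thresholds of~\cite{BLPF} can be written as
\begin{align}
\lambda_1&:=\Lambda\bigl(2C_{0,0}+C_{1,1}(1-\gamma_2)+C_{0,1}\gamma_3,\;\;C_{0,0},\;\;1-\gamma_2\bigr),\label{eq:l1}\\
\lambda_2&:=\Lambda\bigl((2C_{0,0}+C_{1,1})\gamma_0+C_{0,2}+C_{0,1}\gamma_1,\;\;C_{0,2},\;\;\gamma_0\bigr),\label{eq:l2}
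\end{align}
where, for $K,L,M>0$,
\[
\Lambda(K,L,M):=2\log\frac{2(2K+M)}{-L+\sqrt{L^2+4M(2K+M)}}>0.
\]

\subsection{Exact Recovery Under Uniform Correlation Decay}
When all the correlation functions have the same widths, it is enough to control the smallest distance between two parameters.

\begin{theorem}[{\cite[Theorem~2.4]{BLPF}}]\label{thm:uniform}
Let Conditions~\ref{c:near}--\ref{c:decay} hold for every $i$ with $N_i=N$, $D_i=D$ and $\sigma_i=\sigma$. If
\begin{equation}
\min_{i\ne j}|\theta_i-\theta_j|>2D+\sigma\max(\lambda_1,\lambda_2),
\end{equation}
then Problem~\eqref{pr:TV} has $\mu$ as its only solution.
\end{theorem}

\subsection{Exact Recovery Under Nonuniform Correlation Decay}
When the widths vary, distances are measured in units of the local decay length.

\begin{definition}[Generalized Separation~\cite{BLPF}]\label{def:sep}
The support $\Theta$ has separation $\Delta>0$ if
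\begin{equation}\label{eq:sep}
|\theta_i-\theta_j|-D_i-D_j>|i-j|\,\Delta\max(\sigma_i,\sigma_j)\qquad\text{for all }i\ne j.
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem~2.6]{BLPF}}]\label{thm:main}
Let Conditions~\ref{c:near}--\ref{c:decay} hold for every $i$. If $\Theta$ has separation $\Delta>\max(\lambda_1,\lambda_2)$, then Problem~\eqref{pr:TV} has $\mu$ as its only solution.
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. To deduce Theorem~\ref{thm:uniform}, choose $\Delta>\max(\lambda_1,\lambda_2)$ so that consecutive parameters are more than $2D+\sigma\Delta$ apart, and add these distances to obtain~\eqref{eq:sep}.

In~\cite{BLPF} the maximum contains a third term, $\log(1+2(C_{0,0}+C_{1,1}))$, and the measures are confined to a compact interval containing $\Theta$. We need neither restriction, so the statements above imply the original ones.

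\subsection{Related Work}

\subsubsection{Proofs Based on Dual Certificates}
The method of interpolating a sign pattern with a kernel and its derivative, and then treating near and far regions separately, comes from Cand\`es and Fernandez-Granda~\cite{CFG}. Versions for general kernels appear in~\cite{PKP,BLPF,BDDH}. The hypotheses of~\cite{PKP,BDDH} differ from those above, and the only proof of Theorem~\ref{thm:main} that we know of is the one in~\cite{BLPF}. For each sign pattern, that proof sets up a $2k\times2k$ block system and inverts it by means of a Schur complement and two Neumann series. It derives three bounds on the solution, and carries them through estimates of the interpolant and of its second derivative.

Our proof has no sign patterns, no inverse matrices and no coefficient bounds. The linear algebra is replaced by the single estimate~\eqref{eq:dominance}. We keep from~\cite{BLPF} the division into regions and the two computations in the appendix, which correspond to its Lemmas~3.7 and~3.8 and are proved here in full. We arrive at the same two scalar inequalities, and hence at the same thresholds.

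\subsubsection{Proofs Based on Coherence}
The closest model for our argument is Tropp's proof that his exact recovery condition guarantees the success of $\ell_1$ minimization~\cite{Tropp}. That proof can be read as an application of the triangle inequality to $w\mapsto\|U^\dagger w\|_1$, where $U$ has columns $u_i$. The estimate~\eqref{eq:dominance} is a weighted form of the diagonal-dominance computation used to verify the null-space property for incoherent matrices~\cite[Chapter~5]{FR}. A null-space property for measures was introduced in~\cite{dCG}.

If the derivatives $v_i$ and the linearization step are deleted from our argument, what remains is the support-dependent coherence condition of~\cite{GN,DPF}, which~\cite{BLPF} observes to be inapplicable on fine grids. Approximating a feature by a nearby feature and its derivative is also a known idea: it underlies continuous basis pursuit~\cite{ETS}. Our contribution is to combine these two ideas through a seminorm whose weights give the full strength of Theorem~\ref{thm:main}.

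\section{Proof of Exact-Recovery Results}\label{sec:proof}

\subsection{Recovery From a Seminorm}
We reduce exact recovery to a lower bound and an upper bound on a seminorm of our choice.

\begin{proposition}\label{prop:criterion}
Let $\|\cdot\|_*$ be a seminorm on $\R^n$ and let $\tau>0$. Suppose that
\begin{equation}\label{eq:lower}
\Bigl\|\sum_i(a_iu_i+b_iv_i)\Bigr\|_*\ge\tau\|a\|_1\qquad\text{for all }a,b\in\R^k,
\end{equation}
and that for each $\theta\notin\Theta$ there are an index $i$ and scalars $\alpha,\beta$ with
\begin{equation}\label{eq:upper}
\|\varphi(\theta)-\alpha u_i-\beta v_i\|_*<\tau(1-|\alpha|).
\end{equation}
Then Problem~\eqref{pr:TV} has $\mu$ as its only solution.
\end{proposition}

\begin{proof}
For $w\in\R^n$ let
\[
P(w):=\inf_{a,b\in\R^k}\Bigl\{\|a\|_1+\frac1\tau\Bigl\|w-\sum_i(a_iu_i+b_iv_i)\Bigr\|_*\Bigr\}.
\]
The expression in braces is a seminorm in $(w,a,b)$, so $P$ is a seminorm. If $w=\sum_i z_iu_i$, then by~\eqref{eq:lower} that expression is at least $\|a\|_1+\|z-a\|_1\ge\|z\|_1$, and it equals $\|z\|_1$ at $a=z$, $b=0$. Hence
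\begin{equation}\label{eq:isometry}
P\Bigl(\sum_i z_iu_i\Bigr)=\|z\|_1\qquad\text{for all }z\in\R^k.
\end{equation}
In particular $P(\varphi(\theta))=1$ on $\Theta$, while~\eqref{eq:upper} gives $P(\varphi(\theta))<1$ off $\Theta$. For any feasible $\nu$, the triangle inequality yields
\[
\TV{\mu}=P(y)\le\int P(\varphi(\theta))\,|\nu|(\mathrm d\theta)\le\TV{\nu}.
\]
The last inequality is strict unless $\nu$ is concentrated on $\Theta$. In that case $\nu=\sum_i z_i\delta_{\theta_i}$ with $\sum_i(z_i-c_i)u_i=0$, and~\eqref{eq:isometry} forces $z=c$.
\end{proof}

\subsection{A Correlation-Based Seminorm}
From now on we assume the hypotheses of Theorem~\ref{thm:main}. Set
\begin{equation}
x:=e^{-\Delta/2},\qquad s:=\frac{2x^2}{1-x^2},\qquad
A:=1-C_{1,1}s,\qquad B:=C_{0,1}s,\qquad\tau:=A-C_{0,0}s.
\end{equation}
The thresholds $\lambda_1,\lambda_2$ enter only through the first lemma below, and the spacing of $\Theta$ only through the second.

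\begin{lemma}[Proof in Appendix~\ref{app:thresholds}]\label{lem:thresholds}
We have
\begin{align}
A\gamma_2+B\gamma_3+C_{0,0}(x+s)&<\tau,\label{eq:far}\\
\frac{B\gamma_1+C_{0,2}(x+s)}{\gamma_0}+C_{0,0}s&<\tau.\label{eq:near}
\end{align}
In particular, $A>\tau>B\gamma_1/\gamma_0>0$.
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{app:tails}]\label{lem:tails}
There are intervals $J_i\ni\theta_i$ covering $\R$ such that, for $\theta\in J_i$,
\[
\sum_{j\ne i}E_j(\theta_i)\le s,\qquad\sum_{j\ne i}E_j(\theta)\le x+s,
\]
and every term in these sums is less than one.
\end{lemma}

Our seminorm adds up the correlations of a vector with the true features and their derivatives:
\begin{equation}\label{eq:seminorm}
\|w\|_*:=\sum_{j=1}^k[w]_j,\qquad
[w]_j:=A\,|\ip{u_j}{w}|+B\,\frac{|\ip{v_j}{w}|}{\|v_j\|_2^2}.
\end{equation}
We write $[w]_{\ne i}:=\sum_{j\ne i}[w]_j$. The weights are chosen so that~\eqref{eq:alg} gives $AC_{0,r}+BC_{1,r}=C_{0,r}$ for $r=0,1,2$. By Condition~\ref{c:decay}, it follows that $[\varphi^{(r)}(\theta)]_j\le C_{0,r}E_j(\theta)$ wherever $E_j(\theta)<1$. Summing over $j\ne i$ with Lemma~\ref{lem:tails}, we obtain
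\begin{equation}\label{eq:cross}
[u_i]_{\ne i}\le C_{0,0}s,\qquad[v_i]_{\ne i}\le C_{0,1}s=B,\qquad
[\varphi^{(r)}(\theta)]_{\ne i}\le C_{0,r}(x+s)\quad\text{for }\theta\in J_i.
\end{equation}
Theorem~\ref{thm:main} follows from Proposition~\ref{prop:criterion} and the next two lemmas.

\begin{lemma}\label{lem:lower}
The seminorm~\eqref{eq:seminorm} satisfies~\eqref{eq:lower}.
\end{lemma}

\begin{lemma}\label{lem:upper}
For each $\theta\in J_i\setminus\{\theta_i\}$, the seminorm~\eqref{eq:seminorm} satisfies~\eqref{eq:upper} for some $\alpha,\beta\in\R$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:lower}}
Let $w_i:=a_iu_i+b_iv_i$. Since $u_i\perp v_i$, we have $[w_i]_i=A|a_i|+B|b_i|$. By~\eqref{eq:cross}, $[w_i]_{\ne i}\le C_{0,0}s|a_i|+B|b_i|$. The terms in $b_i$ cancel in the difference, so
\begin{equation}\label{eq:dominance}
\Bigl\|\sum_i w_i\Bigr\|_*\ge\sum_j\Bigl([w_j]_j-\sum_{i\ne j}[w_i]_j\Bigr)
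=\sum_i\bigl([w_i]_i-[w_i]_{\ne i}\bigr)\ge\tau\|a\|_1,
\end{equation}
which is~\eqref{eq:lower}.\qed

\subsection{Proof of Lemma~\ref{lem:upper}}
Fix $\theta\in J_i\setminus\{\theta_i\}$. By the \emph{peak} we mean the part of the near region of $\theta_i$ on which $f_i\ge0$.

\subsubsection*{Bounding the Feature Outside the Peak}
Here we take $\alpha=\beta=0$. We claim that
\[
[\varphi(\theta)]_i=A|f_i(\theta)|+B|g_i(\theta)|\le A\gamma_2+B\gamma_3.
\]
Outside the near region this follows from Condition~\ref{c:inter}, and it extends to the two endpoints of that region by continuity. Inside the near region we have $f_i(\theta)<0$, so the left side is the value at $\theta$ of one of the functions $-Af_i\pm Bg_i$. Both are convex on the near region, because their second derivatives are at least $A\gamma_0-B\gamma_1>0$. Both are at most $A\gamma_2+B\gamma_3$ at the endpoints, and the claim follows. Combining it with~\eqref{eq:cross} and~\eqref{eq:far},
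\[
\|\varphi(\theta)\|_*\le A\gamma_2+B\gamma_3+C_{0,0}(x+s)<\tau.
\]

\subsubsection*{Bounding the Remainder on the Peak}
Here we take $\alpha=f_i(\theta)\ge0$ and $\beta=t:=\theta-\theta_i$. Taylor's formula gives
\[
R:=\varphi(\theta)-u_i-tv_i=t^2\int_0^1(1-h)\,\varphi''(\theta_i+ht)\,\mathrm dh.
\]
The points $\theta_i+ht$ lie both in $J_i$ and in the near region. By Condition~\ref{c:near},
\[
\kappa:=1-\alpha=-\ip{u_i}{R}\ge\gamma_0t^2/2>0.
\]
The vector to be bounded is $w:=\varphi(\theta)-\alpha u_i-\beta v_i=R+\kappa u_i$. It satisfies $\ip{u_i}{w}=0$ and $\ip{v_i}{w}=\ip{v_i}{R}$. Condition~\ref{c:near} and~\eqref{eq:cross} therefore give
\[
[w]_i\le B\gamma_1\frac{t^2}{2},\qquad
[w]_{\ne i}\le C_{0,2}(x+s)\frac{t^2}{2}+\kappa\,C_{0,0}s.
\]
Adding these bounds, and using $t^2/2\le\kappa/\gamma_0$ and~\eqref{eq:near}, we conclude that
\[
\|w\|_*\le\kappa\Bigl(\frac{B\gamma_1+C_{0,2}(x+s)}{\gamma_0}+C_{0,0}s\Bigr)<\tau\kappa=\tau(1-|\alpha|).
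\]
This proves Lemma~\ref{lem:upper}, and with it Theorem~\ref{thm:main}.\qed

\section{Conclusion and Future Work}
The recovery theorem of~\cite{BLPF} follows from a coherence estimate, once the features close to the support have been linearized. Proposition~\ref{prop:criterion} leaves the choice of seminorm open, and we have used the same two weights at every point of the support. It would be interesting to know whether weights adapted to each $\theta_i$ reduce the separation needed for strongly nonuniform problems. The proof of the proposition does not use the dimension of the parameter space, so another natural direction is to derive explicit thresholds from it for multidimensional parameters.

\appendix

\section{Proof of Lemma~\ref{lem:thresholds}}\label{app:thresholds}
The number $e^{-\Lambda(K,L,M)/2}$ is the positive root of $(2K+M)X^2+LX=M$. Thus $\Delta>\Lambda(K,L,M)$ implies $2Kx^2+Lx<M(1-x^2)$. Dividing by $1-x^2\in(0,1)$ gives $Ks+Lx<M$. For the triples in~\eqref{eq:l1} and~\eqref{eq:l2}, this reads
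\begin{align*}
\bigl(2C_{0,0}+C_{1,1}(1-\gamma_2)+C_{0,1}\gamma_3\bigr)s+C_{0,0}x&<1-\gamma_2,\\
\bigl((2C_{0,0}+C_{1,1})\gamma_0+C_{0,2}+C_{0,1}\gamma_1\bigr)s+C_{0,2}x&<\gamma_0.
\end{align*}
By the definitions of $A$, $B$ and $\tau$, these are rearrangements of~\eqref{eq:far} and~\eqref{eq:near}.\qed

\section{Proof of Lemma~\ref{lem:tails}}\label{app:tails}
By~\eqref{eq:sep}, $E_j(\theta_i)\le e^{-|i-j|\Delta}$ for $j\ne i$. Since $\sum_{m\ge1}e^{-m\Delta}=s/2$, the first bound follows.

Cut $\R$ into closed intervals $J_1,\dots,J_k$ at the midpoints of the gaps $[\theta_i+D_i,\,\theta_{i+1}-D_{i+1}]$. The $i$th gap is longer than $\Delta\max(\sigma_i,\sigma_{i+1})$, so $E_i$ and $E_{i+1}$ are both at most $x$ at its midpoint. Let $\theta\in J_i$, and assume by symmetry that $\theta\ge\theta_i$. Each $E_j$ decreases with the distance from $\theta_j$, so
\[
E_j(\theta)\le
\begin{cases}
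E_j(\theta_i)\le e^{-(i-j)\Delta}&\text{if }j<i,\\
x&\text{if }j=i+1,\\
E_j(\theta_{i+1})\le e^{-(j-i-1)\Delta}&\text{if }j>i+1.
\end{cases}
\]
Each of these bounds is less than one, and their sum is at most $s/2+x+s/2$.\qed

\end{document}
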